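\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,bm}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{center}
{\large \bf Regression models of maximum likelihood \\[0.1in] can be almost disjoint}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent {\bf Abstract:} For regression with $p\gg n$, Tsao (2024) proposed to pool the variables in the models of maximum likelihood of sizes $1,\dots,k$ into a reduced full model. This requires the number $p_r$ of pooled variables to be less than $n$. We show that $k=o(n)$ does not ensure this. We assume a Gaussian linear model with a fixed, non-degenerate set of active variables, independent standard normal inactive variables, and $n^{\kappa_1}\le p\le n^{\kappa_2}$ with $\kappa_1>1$. Let $L=\log(p/n)$. Two models of maximum likelihood whose sizes are different constant multiples of $n/L$ share a vanishing fraction of their variables, although both contain the true model. The proof rests on an explicit expansion of the maximum log-likelihood at these sizes. Further, $p_r/n\to\infty$ in probability when $k\ge 10n(\log L)/L$, whereas $p_r/k\to1$ when $k\to\infty$ and $k=o(n/\log^3n)$.

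\section{Introduction}

Information criteria and the constrained minimum criterion (CMC) all choose among the models of maximum likelihood, that is, the best subsets of each size. For a fixed number $p$ of predictors, Tsao (2024) showed that every such model at least as large as the true model contains it with probability tending to one. For $p\gg n$, he suggested keeping the $p_r$ variables that occur in the first $k$ of these models and applying CMC with them as the full model. He assumed $p_r<n$ and reported good simulation results for $n\gg k$. The assumption depends on how much the models have in common beyond the true model: $p_r=k$ if they are nested, and $p_r$ is of order $k^2$ if their inactive variables are all different.

Existing theory says little about this overlap. Xiong (2014) and Guo, Zhu and Fan (2020) gave conditions for an oversized best subset to contain the active variables, and Zhu and Wu (2021) treated undersized ones. Cover and Van Campenhout (1977) showed that population best subsets can be arbitrary when the covariance matrix is built for the purpose. For uncorrelated noise variables, Fan, Shao and Zhou (2018) showed that the first $k$ maximum correlations behave jointly as in an orthogonal design, where best subsets are nested, provided $k^2\log p=o(n^{1/7})$.

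In this paper we take a fixed true model, independent standard normal inactive variables, and $p/n$ growing polynomially in $n$. We find that the picture suggested by orthogonal designs is essentially right for $k=o(n/\log^3n)$ and wrong when $k$ is any positive multiple of $n/\log n$. At the latter sizes, increasing $k$ by one percent replaces all but a vanishing fraction of the selected variables. At sizes larger by a factor of order $\log\log n$, which are still $o(n)$, the pooled variables outnumber the observations.

Section 2 gives the assumptions. In Section 3, we evaluate the maximum likelihood of a given size, and use it to bound the overlap of two models and the number $p_r$. Section 4 contains some remarks, and the lemmas are proved in the Appendix.

\section{Model assumptions}

Let $\by=\bX\bm\beta+\bm\varepsilon$ with $\bm\varepsilon\sim N(\mathbf 0,\sigma^2\mathbf I_n)$, where $\bX$ consists of an intercept and $p$ predictors. A model $M$ is a set of predictors and is always fitted with the intercept. Up to a constant, its maximized log-likelihood is $\ell(M)=-(n/2)\log\RSS(M)$, where $\RSS$ is the residual sum of squares. The true model $M^t$ consists of the $p^*\geq0$ active variables. For $k\le n-2$, let $M_k^*$ maximize $\ell$ among models with $k$ variables, and let
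\[
p_r(k)=|M_1^*\cup\dots\cup M_k^*|.
\]
We make three assumptions as $n\to\infty$.
\begin{itemize}
\item[(A1)] The number $p^*$, the active coefficients and $\sigma^2>0$ are fixed. The active columns are non-random, and the Gram matrix of these columns and the intercept, divided by $n$, has a positive definite limit.
\item[(A2)] The entries of the inactive columns are independent $N(0,1)$ variables, independent of $\bm\varepsilon$.
\item[(A3)] $n^{\kappa_1}\le p\le n^{\kappa_2}$ for constants $1<\kappa_1\le\kappa_2$.
\end{itemize}

By (A1), $\RSS(M^t)/n\pto\sigma^2$, while $\RSS(B)/n$ has a larger limit for each $B\subsetneq M^t$. Hence there is a $\zeta>0$ such that, with probability tending to one,
\beq
\ell(B)\le\ell(M^t)-\zeta n\quad\mbox{for all }B\subsetneq M^t. \label{gap}
\eeq

Most of the work concerns the \emph{null problem} of dimension $(n,p)$. In it, $\by\in\mathbb R^n$ is fixed, scaled so that $\|\by\|^2=n$, and there are $p$ independent $N(\mathbf 0,\mathbf I_n)$ columns and no intercept. With $\mathbf P_S$ the projection onto the columns in $S$, put
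\[
h(S)=-\log\frac{\|\by-\mathbf P_S\by\|}{\|\by\|},\qquad h_k=\max_{|S|=k}h(S),
\]
and let $S_k$ attain the maximum. Conditioning on a set $T$ of $t$ columns and projecting them out gives a null problem of dimension $(n-t,p-t)$, which we call the \emph{residual problem}. There a set $U$ has value $h(T\cup U)-h(T)$, and its least squares coefficients are those it has in the regression on $T\cup U$. Likewise, in the original model, conditioning on $\by$ and projecting out the intercept and $B\subset M^t$ gives a null problem of dimension $(n-1-|B|,p-p^*)$. Its value function $h^B$ satisfies
\beq
\ell(B\cup S)=\ell(B)+nh^B(S) \label{link}
\eeq
for every set $S$ of inactive variables.

We write
\[
L=\log(p/n),\qquad \gamma_k=kL/n,\qquad a_k=\log\binom pk+\frac12\log\binom nk .
\]
By (A3), $L$ is of order $\log n$. Elementary properties of binomial coefficients give
\beq
kL\le a_k\le kL+\frac32k\log\frac{en}k,\qquad
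\binom{p-t}{k-t}\binom{n-t}{k-t}^{1/2}=\binom kt^{3/2}e^{a_k-a_t}. \label{binom}
\eeq
The letter $C$ denotes constants that do not depend on $n$. Model sizes depend on $n$. A bound proved for every sequence of sizes in a range holds uniformly over that range, as one sees by taking the worst size for each $n$ and passing to subsequences.

\section{Main results}

All lemmas refer to the null problem. The first describes $q_{n,k}(\xi)=P\{h(S)\ge\xi\}$ for a single set $S$ of size $k$.

\begin{lemma}\label{tail}
For $0\le k\le n/2$ and all real $\xi$,
\beq
q_{n,k}(\xi)\le n\binom nk^{1/2}e^{-(n-k)\xi}. \label{crude}
\eeq
If also $k\ge2$ and $1-e^{-2\xi}\ge k/n$, then $q_{n,k}(\xi)$ and $P\{\xi\le h(S)\le\xi+1/n\}$ are both within a factor $n^C$ of
$\binom nk^{1/2}(1-e^{-2\xi})^{k/2}e^{-(n-k)\xi}$.
\end{lemma}

By (\ref{crude}) and a union bound, with probability at least $1-n^{-2}$,
\beq
(n-t)h_t\le a_t+4\log n\quad\mbox{for all }t\le n/2. \label{union}
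\eeq
By (\ref{binom}), uniformly for $t=O(n/L)$,
\beq
\{a_t+O(n/L)\}/(n-t)=\gamma_t+O(L^{-1}\log L). \label{first}
\eeq

\subsection{The maximum likelihood of a given size}

The bound (\ref{union}) is not sharp, because the subsets of a well-fitting set must obey it too. This restricts the ratios of the set's least squares coefficients. To express the cost of the restriction, let $Z\sim N(0,1)$ and define, for $\gamma>0$,
\beq
w_\gamma^-=\frac{2\gamma}{e^{2\gamma}-1},\qquad w_\gamma^+=\frac{2\gamma}{1-e^{-2\gamma}},\qquad
c(\gamma)=P(w_\gamma^-\le Z^2\le w_\gamma^+). \label{cdef}
\eeq
Put $g(\gamma)=\log c(\gamma)+\frac12\log(1-e^{-2\gamma})$ and $G(\gamma)=\gamma g(\gamma)$, with $G(0)=0$. Call a set $S$ \emph{$\epsilon$-balanced} if
\[
h(S)\ge\gamma_{|S|}-\epsilon\quad\mbox{and}\quad h(T)\le\gamma_{|T|}+\epsilon\ \mbox{ for all }T\subset S.
\]

\begin{lemma}\label{upper}
Assume (A3). Let $|S|=k$, $\gamma_k\to\gamma\in[0,\infty)$ and $\epsilon_n\to0$. Then, uniformly in $\xi$,
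\[
P\{S\mbox{ is $\epsilon_n$-balanced},\ h(S)\ge\xi\}\le\binom nk^{1/2}e^{-(n-k)\xi}\exp\Big[\frac nL\{G(\gamma)+o(1)\}\Big].
\]
\end{lemma}

\begin{lemma}\label{lower}
Assume (A3). Each bound below holds with probability at least $1-n^{-2}$ for large $n$.
\begin{itemize}
\item[(i)] If $\gamma_k\to\gamma\in(0,\infty)$ and $\eta>0$ is fixed, then $(n-k)h_k\ge a_k+kg(\gamma)-\eta k$.
\item[(ii)] If $\gamma_k\to\infty$ and $k=o(n)$, then $(n-k)h_k\ge a_k-ke^{-2\gamma_k/9}$.
\end{itemize}
\end{lemma}

Suppose $\gamma_k\to\gamma\in(0,\infty)$. On the event (\ref{union}), a set of size $k$ with $(n-k)h(S)\ge a_k+kg(\gamma)+\eta k$ is $L^{-1/2}$-balanced, by (\ref{first}). By Lemma \ref{upper}, the expected number of such balanced sets is at most $e^{-\eta k+o(k)}$. Together with Lemma \ref{lower}(i), this gives, for every $\eta>0$,
\beq
P\{|(n-k)h_k-a_k-kg(\gamma)|>\eta k\}=O(n^{-2}). \label{value}
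\eeq

We now return to the original model. Bounded changes in $n$, $p$ and $k\le n/4$ change $a_k/(n-k)$ by $O(n^{-1}\log n)$. Apply (\ref{union}) to each $h^B$ and use (\ref{gap}) and (\ref{link}). With probability tending to one, every model $M$ of size $k\le n/4$ that omits an active variable has
\[
\ell(M)\le\ell(M^t)+na_k/(n-k)-\zeta n+O(\log n).
\]
The best model of size $k\ge p^*$ containing $M^t$ has log-likelihood at least $\ell(M^t)+na_k/(n-k)-o(n)$. This is trivial if $\gamma_k\to0$, and follows from Lemma \ref{lower} for the sizes that it covers. Thus, with probability tending to one and simultaneously for all sizes $k\geq p^*$ used below, a model that omits an active variable falls short of $\ell(M_k^*)$ by at least $\zeta n/2$, and
\beq
M_k^*=M^t\cup S_{k-p^*}. \label{reduce}
\eeq
Here $S_{k-p^*}$ refers to the null problem with $B=M^t$. The bounded shifts in $n$, $p$ and $k$ affect none of our conclusions, so from now on we argue in the null problem. Since $ka_k/(n-k)=k\gamma+o(k)$, equations (\ref{link}), (\ref{value}) and (\ref{reduce}) prove the following.

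\begin{thm}\label{thm1}
Under (A1), (A2) and (A3), if $kL/n\to\gamma\in(0,\infty)$, then $P(M^t\subset M_k^*)\to1$ and
\[
\ell(M_k^*)-\ell(M^t)=\log\binom pk+\frac12\log\binom nk+\frac k2\log(e^{2\gamma}-1)+k\log c(\gamma)+o_p(k).
\]
\end{thm}

The first three terms are what $\binom pk$ independent models would give. The fourth says that dependence between the models acts, to this order, as if $p$ were replaced by $c(\gamma)p$.

\subsection{The overlap of two models}

Let $t\le j\le j'=o(n)$, and let $e_j$, $e_{j'}$ and $\xi$ be real numbers. We count pairs $(S,S')$ of sizes $j$ and $j'$ whose intersection $T$ has size $t$ and which satisfy
\[
(n-j)h(S)\ge a_j+e_j,\qquad (n-j')h(S')\ge a_{j'}+e_{j'},\qquad \xi\le h(T)\le\xi+1/n.
\]
By (\ref{crude}), the expected number of choices of $T$ is at most $ne^{a_t-(n-t)\xi}$. Given the columns in $T$, apply (\ref{crude}) in the residual problem and use (\ref{binom}). The expected number of choices of $S$ is then at most
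\[
Cn\binom jt^{3/2}\exp\{-a_t-e_j+(n-j)\xi\},
\]
and similarly for $S'$. The sets $S\setminus T$ and $S'\setminus T$ are disjoint, so their columns are conditionally independent. The expected number of pairs is therefore at most
\beq
Cn^3\binom jt^{3/2}\binom{j'}t^{3/2}\exp\big[-e_j-e_{j'}+\{(n-t)\xi-a_t\}-(j+j'-2t)\xi\big]. \label{pairs}
\eeq
The exponent increases in $\xi$ with slope at least $n/2$. On the event (\ref{union}), $O(n\log n)$ values of $\xi$ cover all possible values of $h(T)$.

\begin{lemma}\label{mono}
The function $F(\gamma)=g(\gamma)-\frac32\log\gamma+\frac\gamma2$ is strictly increasing on $(0,\infty)$.
\end{lemma}

Write $\Psi(\gamma)=\gamma F(\gamma)$, $\Psi(0)=0$, and $\Delta(\gamma,s)=\Psi(\gamma)-\Psi(s)-\Psi(\gamma-s)$. Then $\Delta(\gamma,\gamma)=0$, and by Lemma \ref{mono}, for $0<s<\gamma$,
\beq
\Delta(\gamma,s)=s\{F(\gamma)-F(s)\}+(\gamma-s)\{F(\gamma)-F(\gamma-s)\}>0. \label{super}
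\eeq

Let $\gamma_j\to\gamma$ and $\gamma_{j'}\to\gamma'$ with $0<\gamma\le\gamma'<\infty$, and fix $\epsilon\in(0,1/2)$. By (\ref{super}) and continuity, there is an $\eta>0$ with $\Delta(\gamma',s)\ge6\eta\gamma'$ for all $s\in[\epsilon\gamma',(1-\epsilon)\gamma']$. Call $S$ and $S'$ nearly optimal if $nh(S)\ge nh_j-\eta j'$ and $nh(S')\ge nh_{j'}-\eta j'$. We show that no nearly optimal pair has an intersection of size $t\in[\epsilon j',(1-\epsilon)j']$. It suffices to bound the probability by $O(n^{-2})$ for each sequence $t\le j$ in this range with $\gamma_t\to s$.

By (\ref{value}), outside an event of probability $O(n^{-2})$, such a pair is among those counted above with
\[
e_j=\frac nLG(\gamma)-2\eta j',\qquad e_{j'}=\frac nLG(\gamma')-2\eta j',\qquad
\xi\le\bar\xi=\frac{a_t+(n/L)G(s)+\eta j'}{n-t}.
\]
We may also assume (\ref{union}). At $\xi=\bar\xi$ the logarithm of (\ref{pairs}) is $O(n/L)$. By (\ref{first}), the values $\xi\le\gamma_t-L^{-1/2}$ thus contribute at most $\exp\{-n/(3\sqrt L)\}$.

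For the remaining values, $h(T)=\gamma_t+o(1)$. Then (\ref{union}) and (\ref{first}) show that $T$ is $o(1)$-balanced, and that $S\setminus T$ and $S'\setminus T$ are $o(1)$-balanced in the residual problem. Lemma \ref{upper} can therefore replace (\ref{crude}) in all three factors of the count. This multiplies (\ref{pairs}) by
\[
\exp\Big[\frac nL\{G(s)+G(\gamma-s)+G(\gamma'-s)+o(1)\}\Big].
\]
We have
\[
\frac Ln\log\binom jt\to\gamma\log\gamma-s\log s-(\gamma-s)\log(\gamma-s),\qquad
\frac Ln(j-t)\bar\xi\to\frac{\gamma^2-s^2-(\gamma-s)^2}2,
\]
and likewise for $j'$. Evaluating at $\bar\xi$, the expected count is at most
\[
\exp\Big[-\frac nL\{\Delta(\gamma,s)+\Delta(\gamma',s)-5\eta\gamma'-o(1)\}\Big]=O(n^{-2}).
\]
Nearly optimal models contain $M^t$, by the argument leading to (\ref{reduce}). We have thus proved the next theorem.

\begin{thm}\label{thm2}
Assume (A1), (A2) and (A3). Let $j\le j'$, $jL/n\to\gamma$ and $j'L/n\to\gamma'$, where $0<\gamma\le\gamma'<\infty$. For every $\epsilon>0$ there is an $\eta>0$ such that, with probability tending to one, all models $M$ and $M'$ of sizes $j$ and $j'$ with
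\[
\ell(M)\ge\ell(M_j^*)-\eta j',\qquad \ell(M')\ge\ell(M_{j'}^*)-\eta j'
\]
satisfy $|M\cap M'|\le\epsilon j'$ or $|M\cap M'|\ge(1-\epsilon)j'$. In particular, if $\gamma<\gamma'$, then
\[
|M_j^*\cap M_{j'}^*|/j\pto0.
\]
\end{thm}

The last statement holds because the second alternative is impossible when $1-\epsilon>\gamma/\gamma'$. For $\gamma<\gamma'$, it also follows that every nested sequence of models, such as that of forward selection, misses the maximum log-likelihood by a positive multiple of $n/L$ at one of the two sizes.

\subsection{The size of the reduced full model}

Suppose first that $\gamma_k\to\gamma\in(0,\infty)$. For a fixed $r$, apply Theorem \ref{thm2} to the sizes $\lfloor k(r+i)/(2r)\rfloor$, $1\le i\le r$. This gives $p_r(k)\ge rk/2-o_p(k)$. As $r$ is arbitrary, $p_r(k)/k\pto\infty$.

Suppose next that $\gamma_k\to\infty$ and $k=o(n)$. Put $d=\lceil ke^{-\gamma_k/9}\rceil$. Since $\gamma_k=o(\log n)$, we have $d=n^{1-o(1)}$. By Lemma \ref{lower}(ii), with probability tending to one, $(n-j)h_j\ge a_j-d$ for all $j\in[k/2,k]$. Take $j,j'$ in this range with $j'-j\ge d$, and let $d\le t\le j$. In (\ref{pairs}), set $e_j=e_{j'}=-d$. By (\ref{union}), we may evaluate it at $\xi=(a_t+4\log n)/(n-t)\ge tL/n$. This gives the bound
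\[
n^Ce^{2d}\prod_{i\in\{j,j'\}}\binom it^{3/2}e^{-Lt(i-t)/n}.
\]
With $m=\min(t,i-t)$, the factor indexed by $i$ is at most $\{(ek/m)^{3/2}e^{-\gamma_k/4}\}^m$. For every $m$, this is at most $\exp(\frac32ke^{-\gamma_k/6})\le e^{3d/2}$. For $i=j'$ we have $m\ge d$, and it is at most $\exp\{d(3/2-\gamma_k/12)\}$. The whole bound is thus at most $n^C\exp\{d(5-\gamma_k/12)\}$, and its sum over $j,j',t,\xi$ tends to zero.

Hence, with probability tending to one, $|S_j\cap S_{j'}|<d$ for all such $j,j'$. Using the $r=\lfloor k/(2d)\rfloor$ sizes $k,k-d,\dots,k-(r-1)d$, we obtain
\[
|S_1\cup\dots\cup S_k|\ge\frac{rk}2-\frac{r^2d}2\ge\frac{rk}4=\Big(\frac18+o(1)\Big)ke^{\gamma_k/9}.
\]

At smaller sizes the behaviour is the opposite.

\begin{lemma}\label{stable}
Assume (A3). If $\epsilon_n=(k\log^3n/n)^{1/2}\to0$, then $|S_1\cup\dots\cup S_k|=k+O_p(k\epsilon_n)$.
\end{lemma}

The models with fewer than $p^*$ variables add a bounded number to $p_r(k)$. By (\ref{reduce}), and by passing to subsequences in part (ii), we obtain the following.

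\begin{thm}\label{thm3}
Assume (A1), (A2) and (A3), and let $k\to\infty$ with $k=o(n)$.
\begin{itemize}
\item[(i)] If $k=o(n/\log^3n)$, then $p_r(k)/k\pto1$.
\item[(ii)] If $\liminf kL/n>0$, then $p_r(k)/k\pto\infty$.
\item[(iii)] If $kL/n\to\infty$, then $p_r(k)\ge k\exp\{kL/(10n)\}$ with probability tending to one. In particular, $p_r(k)/n\pto\infty$ if $k\ge10n(\log L)/L$.
\end{itemize}
\end{thm}

For example, let $p=n^2$ and $k=\lceil10n\log\log n/\log n\rceil$. Then $n/k\to\infty$, yet with probability tending to one the reduced full model has more than $n$ inactive variables. It then fits $\by$ exactly, so its likelihood is unbounded and the likelihood ratios needed by CMC are undefined. Part (i) shows that $n\gg k\log^3n$ does ensure $p_r<n$ in our setting.

\subsection{Comparison with earlier work}

The first-order consequence $h_k\pto\gamma$ of (\ref{value}) corresponds to the fact that sparse regression codes attain the Gaussian rate-distortion function. Venkataramanan and Tatikonda (2017) proved this for codes with prescribed coefficients by a refined second moment method. Gamarnik and Zadik (2022) studied the best fit with binary coefficients, including the case of a pure noise response. A first-order result cannot decide the overlap, since its value is linear in $k$ and so is compatible with nested models. Theorem \ref{thm2} depends on the term of order $k$ in Theorem \ref{thm1}, which reflects the free fitting of the coefficients.

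For $j=j'$, Theorem \ref{thm2} is an overlap gap property in the sense of Gamarnik and Li (2018) and Gamarnik and Zadik (2022). For different sizes it resembles chaos in spin glasses (Chatterjee, 2014). Our proof of Lemma \ref{lower} uses two established devices: truncation by a barrier, familiar from Bramson (1978), and the combination of a weak second moment bound with concentration, due to Frieze (1990).

\section{Concluding remarks}

Theorem 3.1 of Tsao (2024) identifies variables that the large models of maximum likelihood share. Under (A1)--(A3), Theorem \ref{thm2} shows that no common part of proportional size can be added to them at sizes of order $n/L$. Theorem \ref{thm3} shows that the requirement $n\gg k$ for pooling must be strengthened by a factor of order at least $\log n/\log\log n$, and that a factor $\log^3n$ suffices.

We have not located the transition between these two factors. The results are also asymptotic in $\log n$, so they do not conflict with good performance in simulations of moderate size. The proofs use the rotation invariance in (A2) and do not cover correlated inactive variables or generalized linear models.

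\section{Appendix: proofs of lemmas}

We use two standard results; see Davidson and Szarek (2001). First, a $K$-Lipschitz function of a standard normal vector differs from its mean by more than $r$ with probability at most $2e^{-r^2/(2K^2)}$. Second, for an $n\times k$ standard normal matrix with $k\le n$,
\beq
P(\mbox{all singular values are within }\sqrt k+r\mbox{ of }\sqrt n)\ge1-2e^{-r^2/2}. \label{sv}
\eeq

We also need some facts about a single set $S$ of size $k$. Let $\bW=\bX_S^T\bX_S$, and let $\bu$ be the unit vector in the direction of the least squares coefficients. Write $\bX_S=\mathbf Q\bW^{1/2}$, where $\mathbf Q$ has orthonormal columns and is uniformly distributed and independent of $\bW$. The vector $\mathbf Q^T\by$ is spherically symmetric, its length determines $h(S)$, and $\bu$ is the direction of $\bW^{-1/2}\mathbf Q^T\by$. Hence $(\bu,\bW)$ is independent of $h(S)$, and it has the same law as $(\mathbf O\bu,\mathbf O\bW\mathbf O^T)$ for every orthogonal $\mathbf O$. In particular, $\bu$ is the direction of a standard normal vector $(Z_1,\dots,Z_k)$.

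For $T\subset S$, put $\rho(T)=\|\mathbf P_T\by\|^2/\|\mathbf P_S\by\|^2$ and $U=S\setminus T$. This is a function of $(\bu,\bW)$, because
\[
\rho(T)=\frac{(\bW\bu)_T^T\bW_{TT}^{-1}(\bW\bu)_T}{\bu^T\bW\bu},\qquad
1-\rho(T)=\frac{\min\{\bb^T\bW\bb:\bb_U=\bu_U\}}{\bu^T\bW\bu}.
\]
If $\|\bW/n-\mathbf I\|\le\delta\le1/2$, it follows that
\beq
\rho(T)=(1+O(\delta))\|(\bW\bu/n)_T\|^2,\qquad 1-\rho(T)=(1+O(\delta))\|\bu_U\|^2. \label{share}
\eeq
Define $\Lambda_\gamma(x)=(1-e^{-2\gamma x})/(1-e^{-2\gamma})$ for $x\in[0,1]$. It is concave in $x$, with slopes $w_\gamma^+$ at $0$ and $w_\gamma^-$ at $1$, and it is strictly increasing in $\gamma$ for $0<x<1$. By the definition of $h$,
\beq
h(T)\le xh(S)\quad\mbox{if and only if}\quad\rho(T)\le\Lambda_{h(S)}(x). \label{equiv}
\eeq

Finally, the density of $\log|Z|$ is proportional to $\exp(x-e^{2x}/2)$. It is log-concave and takes equal values at $\frac12\log w_\theta^-$ and $\frac12\log w_\theta^+$, which are $\theta$ apart. Thus $c(\theta)$ is the largest probability that $\log|Z|$ gives to an interval of length $\theta$. For a fixed nonempty index set $I$, a union bound over the index of the smallest $|Z_i|$ gives
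\beq
P\Big(\max_{i\in I}|u_i|\le e^\theta\min_{i\in I}|u_i|\Big)\le|I|\,c(\theta)^{|I|-1}. \label{cone}
\eeq

\vspace{0.1in}

\noindent{\bf Proof of Lemma \ref{tail}.} The case $k=0$ is trivial. Otherwise $1-e^{-2h(S)}$ has the Beta$(k/2,(n-k)/2)$ law. For $b=1-e^{-2\xi}\ge k/n$, Lemma 2.2 of Dasgupta and Gupta (2003) states that
\[
q_{n,k}(\xi)\le\Big(\frac{nb}k\Big)^{k/2}\Big\{\frac{n(1-b)}{n-k}\Big\}^{(n-k)/2}.
\]
For $b<k/n$, the right side with the factor $b^{k/2}$ removed is at least one. Since $(n/k)^k\{n/(n-k)\}^{n-k}\le(n+1)\binom nk$, the upper bounds follow. The density of $h(S)$ at $x>0$ is
\beq
\frac{2}{\mathrm B(k/2,(n-k)/2)}\,(1-e^{-2x})^{k/2-1}e^{-(n-k)x}. \label{dens}
\eeq
By Stirling's formula, the constant is at least $n^{-C}\binom nk^{1/2}$. Integration over $[\xi,\xi+1/n]$ gives the lower bound. \hfill$\Box$

\vspace{0.2in}

\noindent{\bf Proof of Lemma \ref{upper}.} For $\gamma=0$, use (\ref{crude}). Let $\gamma>0$. A balanced set has $h(S)=\gamma+o(1)$, and for some deterministic $\epsilon_n'\to0$ it satisfies
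\beq
\rho(T)\le\Lambda_\gamma(|T|/k)+\epsilon_n'\quad\mbox{for all }T\subset S. \label{shape}
\eeq
This event is independent of $h(S)$. We may assume $\xi\le\gamma_k+\epsilon_n$. By Lemma \ref{tail}, applied at $\max(\xi,\gamma_k-\epsilon_n)$, it suffices to show that (\ref{shape}) has probability at most $c(\gamma)^ke^{o(k)}$.

Take $r=\sqrt nL^{-1/4}$ in (\ref{sv}). Since $r^2/k\to\infty$, the exceptional event is negligible, and outside it $\|\bW/n-\mathbf I\|=o(1)$. Apply (\ref{share}) and (\ref{shape}) to $T$ and to its complement. By concavity of $\Lambda_\gamma$, uniformly in $T$,
\[
w_\gamma^-|T|/k-o(1)\le\|\bu_T\|^2\le w_\gamma^+|T|/k+o(1).
\]
Fix $\eta>0$. Taking $T=\{i:ku_i^2>e^\eta w_\gamma^+\}$ and $T=\{i:ku_i^2<e^{-\eta}w_\gamma^-\}$ shows that both sets have size $o(k)$. On the remaining indices, the ratios $|u_i/u_{i'}|$ are at most $e^{\gamma+\eta}$. There are $e^{o(k)}$ choices for these indices, so (\ref{cone}) bounds the probability by $c(\gamma+\eta)^ke^{o(k)}$. Let $\eta\downarrow0$. \hfill$\Box$

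\vspace{0.2in}

\noindent{\bf Proof of Lemma \ref{lower}.} In case (i) fix $\theta\in(0,\gamma)$, and in case (ii) let $\theta=\gamma_k/4$. Put $\xi_0=\{a_k+kg(\theta)\}/(n-k)$. In both cases $g(\theta)$ is bounded, so (\ref{binom}) gives
\beq
(n-k)\xi_0=k\{L+O(\log L)\},\qquad \xi_0/\gamma_k\to1,\qquad \xi_0=o(\log n). \label{xi}
\eeq
In particular, $\xi_0>\theta$ for large $n$, and therefore
\[
\mu=e^{a_k-(n-k)\xi_0}(1-e^{-2\xi_0})^{k/2}c(\theta)^k\ge1.
\]
Let $\tau,\epsilon>0$ be small constants chosen in Step 1, and let $t_0=\lceil n^{1-\epsilon}\rceil$. Call a set $S$ of size $k$ \emph{good} if $h(S)\ge\xi_0$, its coefficient vector has norm at most 2, $\max|u_i|\le e^\theta\min|u_i|$, and
\beq
h(T)\le(t-\tau m)\xi_0/k\quad\mbox{whenever }T\subset S,\ |T|=t,\ m=\min(t,k-t)\ge t_0. \label{barrier}
\eeq
Let $N$ be the number of good sets.

\medskip
\emph{Step 1: $EN\ge n^{-C}\mu$.} Condition on $Z_i^2\in[w_\theta^-,w_\theta^+]$ for all $i$. This event has probability $c(\theta)^k$ and implies the ratio condition. The $Z_i^2$ are then independent, with density $f(w)\propto w^{-1/2}e^{-w/2}$ on this interval. Their mean is one, since $(1-w)w^{-1/2}e^{-w/2}$ is the derivative of $2w^{1/2}e^{-w/2}$, which has equal values at the endpoints.

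Let $\lambda_\theta(x)$ be the integral over $[1-x,1]$ of the quantile function of $f$. The corresponding integral for the density $f_0(w)=1/(2\theta w)$ on the same interval is $\Lambda_\theta(x)$. The ratio $f/f_0$ is unimodal with equal values at the endpoints, so $f-f_0$ has sign pattern $-,+,-$. The two distribution functions thus cross once, and $\lambda_\theta-\Lambda_\theta$ first decreases and then increases. It vanishes at $0$ and $1$, so $\lambda_\theta\le\Lambda_\theta$.

The expected $L^1$ distance between the empirical and true distribution functions of the $Z_i^2$ is at most $w_\theta^+/\sqrt k\to0$. This is also the $L^1$ distance between the quantile functions. So with conditional probability tending to one, $\sum Z_i^2/k=1+o(1)$ and $\|\bu_T\|^2\le\lambda_\theta(x)+o(1)$ for all $T$, where $x=|T|/k$.

Now condition on $\bu$. By invariance, the eigenvalues of $\bW$ are independent of $\bu$, so (\ref{sv}) gives $\|\bW/n-\mathbf I\|\le\delta=5\sqrt{k/n}$ with probability tending to one. This implies the bound on the coefficient norm. The component of $\bW\bu/n$ orthogonal to $\bu$ then has norm at most $\delta$. By invariance again, its direction is distributed as that of $\bz-(\bz^T\bu)\bu$, with $\bz$ standard normal. A chi-square tail bound and a union bound give $\|\bz_T\|^2\le C|T|\log(ek/|T|)$ for all $T$, with probability tending to one. Hence
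\[
\|(\bW\bu/n)_T\|\le(1+O(\delta))\|\bu_T\|+C\delta\sqrt{x\log(e/x)}.
\]
For $|T|\ge t_0$ and large $n$, $\delta^2\log(e/x)\le C\epsilon\gamma_k$, with $C$ independent of $\epsilon$. By (\ref{share}), with overall probability at least $c(\theta)^k/2$, the norm and ratio conditions hold and, uniformly for $|T|\ge t_0$,
\begin{align}
\rho(T)&\le(1+o(1))\,x\big\{(w_\theta^+)^{1/2}+C(\epsilon\gamma_k)^{1/2}\big\}^2,\label{r1}\\
\rho(T)&\le\lambda_\theta(x)+o(1),\label{r2}\\
1-\rho(T)&\ge(1-o(1))\,w_\theta^-(1-x).\label{r3}
\end{align}
We claim that, for suitable $\tau$ and all small $\epsilon$, these imply
\beq
\rho(T)\le\Lambda_{\xi_0}\big(x-2\tau\min(x,1-x)\big). \label{r4}
\eeq

In case (i), $\xi_0\to\gamma$, $w_\theta^+<w_\gamma^+=\Lambda_\gamma'(0)$ and $w_\theta^->w_\gamma^-=\Lambda_\gamma'(1)$. So for some $x_0>0$ and all small $\tau$ and $\epsilon$, (\ref{r1}) gives (\ref{r4}) for $x\le x_0$, and (\ref{r3}) gives it for $x\ge1-x_0$. On $[x_0,1-x_0]$ we have $\lambda_\theta\le\Lambda_\theta<\Lambda_\gamma$, so (\ref{r2}) suffices after decreasing $\tau$.

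In case (ii), take $\tau=1/20$. Here $w_\theta^+/\xi_0\to1/2$ and $w_\theta^-\ge e^{-\gamma_k/2}$. Also, $\lambda_\theta$ converges uniformly to the corresponding function $\lambda_\infty$ of the $\chi_1^2$ law. Choose $x_0\in(0,1/2)$ with $\lambda_\infty(x_0)\le1/2$. For $x\le1/2$, the right side of (\ref{r4}) is at least $1-e^{-1.8\xi_0x}$. There are four ranges.
\begin{itemize}
\item If $x\le1/\xi_0$, the right side is at least $0.8\xi_0x$, and (\ref{r1}) suffices for small $\epsilon$.
\item If $1/\xi_0\le x\le x_0$, it is at least $0.8$, and (\ref{r2}) suffices.
\item If $x_0\le x\le1/2$, it tends to one, and (\ref{r2}) suffices because $\lambda_\infty(1/2)<1$.
\item If $x\ge1/2$, one minus the right side is $(e^{2.2\xi_0(1-x)}-1)/(e^{2\xi_0}-1)$. By convexity this is at most $2(1-x)e^{-0.9\xi_0}$, and (\ref{r3}) suffices.
\end{itemize}
This proves the claim. We also take $\epsilon$ so small that $5\epsilon\log n\le\tau L$.

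If $\xi_0\le h(S)\le\xi_0+1/n$, then (\ref{equiv}) and (\ref{r4}) give $h(T)\le(t-2\tau m)\xi_0/k+1/n$, which implies (\ref{barrier}). Since $h(S)$ is independent of $(\bu,\bW)$, Lemma \ref{tail} completes Step 1.

\medskip
\emph{Step 2: $EN^2\le e^{Ct_0\log n}\mu\,EN$.} Condition on the columns of a good set $S$. Let $V_t$ be the conditional expected number of good sets $S'$ with $|S\cap S'|=t$. In the residual problem for $T=S\cap S'$, the direction of the coefficients of $S'\setminus T$ is uniform and independent of $h(S')-h(T)$. So for $t<k$, if $b_t$ bounds $h(T)$ for all $T\subset S$ of size $t$, (\ref{cone}) gives
\[
V_t\le\binom kt\binom{p-t}{k-t}\,q_{n-t,k-t}(\xi_0-b_t)\,k\,c(\theta)^{k-t-1}.
\]

Let $t\le k/2$. By (\ref{barrier}) we may take $b_t=(1-\tau)t\xi_0/k$ if $t\ge t_0$. Since $h$ increases under inclusion, we may take $b_t=t_0\xi_0/k$ if $t<t_0$. In both cases $\xi_0-b_t\ge\xi_0/2$, so the second part of Lemma \ref{tail} and (\ref{binom}) give
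\[
V_t\le n^CC^t\mu\binom kt^{5/2}\exp\{-a_t+(n-k)b_t\}.
\]
For $t<t_0$, this is at most $\mu e^{Ct_0\log n}$. For $t\ge t_0$, by (\ref{xi}) and the choice of $\epsilon$, it is at most $n^C\mu\{L^C(ek/t)^{5/2}e^{-\tau L}\}^t\le\mu$.

Let $t>k/2$ and $m=k-t$. If $m\ge t_0$, we may take $\xi_0-b_t=(1+\tau)m\xi_0/k$. Then (\ref{crude}) and (\ref{xi}) give $V_t\le n^2\{L^C(en/m)^{5/2}e^{-\tau L}\}^m\le1$. If $m<t_0$, simply $V_t\le(kp)^{t_0}$. Summing over $t$ and using $\mu\ge1$ completes Step 2.

\medskip
\emph{Step 3: concentration.} By Steps 1 and 2, $P(N>0)\ge(EN)^2/EN^2\ge e^{-Ct_0\log n}$. The function
\[
D(\bX)=\min\{\|\by-\bX\bb\|:\|\bb\|_0\le k,\ \|\bb\|\le2\}
\]
is 2-Lipschitz in the entries of $\bX$, and $D\le\sqrt ne^{-\xi_0}$ when $N>0$. Gaussian concentration therefore forces $ED\le\sqrt ne^{-\xi_0}+C\sqrt{t_0\log n}$. A second application gives the same bound for $D$, with a larger $C$, with probability at least $1-n^{-2}$. Since $e^{\xi_0}=n^{o(1)}$ and $h_k\ge-\log(D/\sqrt n)$, on this event
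\[
(n-k)h_k\ge a_k+kg(\theta)-n^{1-\epsilon/3}.
\]
For (i), choose $\theta$ with $g(\theta)>g(\gamma)-\eta/2$. For (ii), we have $1-c(\theta)\le(w_\theta^-)^{1/2}+e^{-w_\theta^+/2}$, so $-g(\theta)=O(\sqrt{\gamma_k}e^{-\gamma_k/4})$. As $ke^{-2\gamma_k/9}=n^{1-o(1)}$, the stated bound follows. \hfill$\Box$

\vspace{0.2in}

\noindent{\bf Proof of Lemma \ref{mono}.} We have $F(\gamma)=\log c(\gamma)+\frac12\log(2\sinh\gamma)-\frac32\log\gamma$. Let $f$ now be the density of $\log|Z|$, and let $x_0=\frac12\log w_\gamma^-$. Since $f(x_0)=f(x_0+\gamma)$, we have $c'(\gamma)=f(x_0)$. On $[0,\gamma]$, the function
\[
\psi(x)=\log\frac{f(x_0+x)}{f(x_0)}=x-\frac12w_\gamma^-(e^{2x}-1)
\]
is concave and vanishes at both ends. Let a bar denote the average over $[0,\gamma]$. Then $\bar\psi=(\gamma\coth\gamma-1)/2>0$ and $c(\gamma)=\gamma f(x_0)\overline{e^\psi}$. Hence
\[
\gamma F'(\gamma)=1/\overline{e^\psi}-(1-\bar\psi).
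\]
This is positive if $\bar\psi\ge1$. Otherwise, concavity gives $0\le\psi\le2\bar\psi$, so $\overline{\psi^m}\le2^{m-1}\bar\psi^m$ and
\[
\overline{e^\psi}\le1+\sum_{m\ge1}\frac{2^{m-1}}{m!}\bar\psi^m<\frac1{1-\bar\psi}.
\]
Thus $F'(\gamma)>0$ in this case too. \hfill$\Box$

\vspace{0.2in}

\noindent{\bf Proof of Lemma \ref{stable}.} For a column $i$ and $0\le j<k$, let $m_{ij}$ and $m_{ij}'$ be the maxima of $h(S)$ and of $h(S\cup\{i\})-h(\{i\})$ over sets $S$ of size $j$ not containing $i$. We first show that, with probability tending to one,
\beq
|m_{ij}-m_{ij}'|\le C\epsilon_n/n\quad\mbox{for all $i$ and $j$.} \label{cavity}
\eeq

The case $j=0$ is trivial. Condition on column $i$. Choose coordinates in which $\by$ is parallel to $\mathbf e_1$ and this column is parallel to $\mathbf e_1\sin\varphi+\mathbf e_2\cos\varphi$, with $|\varphi|\le\pi/2$. As $\cos\varphi=e^{-h(\{i\})}$, the case $t=1$ of (\ref{union}) lets us restrict attention to $|\varphi|\le C\sqrt{\log n/n}$. Let $\bz$ and $\tilde\bz$ be the first two rows of the matrix of the other columns, and let $\bV$ hold the remaining rows. With maxima taken over $0<\|\bb\|_0\le j$, put
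\[
\nu(\bz)=\max_{\bb}\frac{|\bz^T\bb|}{\|\bV\bb\|},\qquad \bz'=\bz\cos\varphi-\tilde\bz\sin\varphi.
\]
The quantity $e^{2h}-1$ is the squared cotangent of the angle between the response and the fitted subspace, so
\[
e^{2m_{ij}'}=1+\nu(\bz')^2,\qquad
e^{2m_{ij}}=1+\max_{\bb}\frac{(\bz^T\bb)^2}{\|\bV\bb\|^2+(\tilde\bz^T\bb)^2}.
\]
Each of the following three estimates fails with probability at most $p^{-3}$.

First, by (\ref{sv}) and a union bound, $\|\bV\bb\|\ge\sqrt n\|\bb\|/2$ whenever $\|\bb\|_0\le k$. Then $\nu$ is $2/\sqrt n$-Lipschitz. Also, all entries of $\bz$ and $\bz'$ are $O(\sqrt{\log n})$, so $\nu(\bz)$ and $\nu(\bz')$ are at most $C\sqrt{k\log n/n}$.

Second, the maximizer defining $\nu(\bz)$ is independent of $\tilde\bz$, so it satisfies $(\tilde\bz^T\bb)^2\le C\|\bV\bb\|^2\log n/n$. Hence $0\le1+\nu(\bz)^2-e^{2m_{ij}}\le Ck\log^2n/n^2$.

Third, write $\bz$ and $\bz'$ as $\mathbf v\cos(\varphi/2)\pm\mathbf v'\sin(\varphi/2)$, with $\mathbf v$ and $\mathbf v'$ independent standard normal vectors. Given $\bV$ and $\mathbf v$, the difference $\nu(\bz)-\nu(\bz')$ is an odd function of $\mathbf v'$ with Lipschitz constant $2|\varphi|/\sqrt n$. By Gaussian concentration, it is at most $C\log n/n$ in absolute value.

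Together these give $n|m_{ij}-m_{ij}'|\le C\epsilon_n+Ck\log^2n/n\le C\epsilon_n$. A union bound over $i$ and $j$ proves (\ref{cavity}).

Let $\xi$ be the $k$th largest of the values $h(\{i\})$. If $i\in S_{j+1}$ with $j<k$, then (\ref{cavity}) gives
\[
h_{j+1}=h(\{i\})+m_{ij}'\le h(\{i\})+h_j+C\epsilon_n/n.
\]
Some $i'$ with $h(\{i'\})\ge\xi$ lies outside $S_j$. For it, $m_{i'j}=h_j$, and so $h_{j+1}\ge\xi+h_j-C\epsilon_n/n$. Thus every $i\in S_1\cup\dots\cup S_k$ has $h(\{i\})\ge\xi-2C\epsilon_n/n$.

It remains to count these columns. The variable $q_{n,1}(\xi)$ is the $k$th smallest of $p$ independent uniform variables, so it is $O_p(k/p)$. As $2nh(\{1\})$ converges in law to $\chi_1^2$, this also gives $n\xi\pto\infty$. For sets of size one, the logarithm of the density (\ref{dens}) has derivative at least $-2n$ on $[1/n,\infty)$. Hence, with probability tending to one, $q_{n,1}(\xi-2C\epsilon_n/n)\le e^{4C\epsilon_n}q_{n,1}(\xi)$. Given $\xi$, the expected number of values in $[\xi-2C\epsilon_n/n,\xi)$ is then at most
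\[
p\,(e^{4C\epsilon_n}-1)\frac{q_{n,1}(\xi)}{1-q_{n,1}(\xi)}=O_p(k\epsilon_n).
\]
Exactly $k$ values are at least $\xi$, and the union contains $S_k$. The lemma follows. \hfill$\Box$

\vspace{0.3in}

\noindent{\bf\large References}

\begin{list}{}{\setlength{\leftmargin}{0.25in}\setlength{\itemindent}{-0.25in}\setlength{\itemsep}{0pt}}\small
\item Bramson, M. (1978). Maximal displacement of branching Brownian motion. \emph{Communications on Pure and Applied Mathematics}, 31, 531--581.
\item Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.
\item Cover, T. M. and Van Campenhout, J. M. (1977). On the possible orderings in the measurement selection problem. \emph{IEEE Transactions on Systems, Man, and Cybernetics}, 7, 657--661.
\item Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures and Algorithms}, 22, 60--65.
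\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366. North-Holland.
\item Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. \emph{Annals of Statistics}, 46, 989--1017.
\item Frieze, A. M. (1990). On the independence number of random graphs. \emph{Discrete Mathematics}, 81, 171--175.
\item Gamarnik, D. and Li, Q. (2018). Finding a large submatrix of a Gaussian random matrix. \emph{Annals of Statistics}, 46, 2511--2561.
\item Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Annals of Statistics}, 50, 880--903.
\item Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.
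\item Tsao, M. (2024). Sparse maximum likelihood estimation for regression models. arXiv:2403.09081.
\item Venkataramanan, R. and Tatikonda, S. (2017). The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. \emph{IEEE Transactions on Information Theory}, 63, 5228--5243.
\item Xiong, S. (2014). Better subset regression. \emph{Biometrika}, 101, 71--84.
\item Zhu, Z. and Wu, S. (2021). On sure early selection of the best subset. arXiv:2107.06939.
\end{list}

\end{document}
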